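# Polynomial Attention Is Incompressible: Exact State Bounds via Rigidity of Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-time Transformers summarize the context by a sum of per-token features. For degree-$p$ polynomial attention with head size $h$, the exact feature map has $\binom{h+p-1}{p}$ coordinates, and random or learned sketches are used to shorten it. The guarantees of these sketches concern the unnormalized weights. We prove that a worst-case guarantee on the attention output does not allow a single coordinate to be saved. For $h\ge3$, even $p$ and values in the unit ball of $\mathbb R^d$, the smallest additive state with output error $\varepsilon$ has exactly $(d+1)\binom{h+p-1}{p}$ coordinates if $\varepsilon<1/2$, and exactly $d\binom{h+p-1}{p}$ if $1/2\le\varepsilon<1$. The encoder may be discontinuous and the decoder nonlinear. We also show that, on unrestricted inputs, a continuous dot-product kernel admits a finite additive state with non-trivial error if and only if it is within a constant factor of a polynomial.

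The obstruction persists for random sketches at polynomial context length. With inverse-polynomial failure probability, a $1-O(p^2/h)$ fraction of the exact features is needed to beat the constant output $0$ by even an inverse-polynomial margin.

## 1 Introduction

The cost of self-attention grows quadratically with the context length, and for softmax with large entries this is unavoidable under the Strong Exponential Time Hypothesis (Alman & Song, 2023). A common response is to change the similarity kernel. Given $f:\mathbb R\to[0,\infty)$, a query $q\in\mathbb R^h$ and tokens $(k_j,v_j)\in\mathbb R^h\times\mathbb R^d$, let

$$\mathsf{Attn}_f=\frac{\sum_j f(\langle q,k_j\rangle)\,v_j}{1+\sum_j f(\langle q,k_j\rangle)}.\tag{1}$$

Taking $f(t)=t^p$ with $p$ even gives the polynomial attention of Kacham, Mirrokni & Zhong (2024), who found that degrees $p\ge4$ match softmax in language modeling. Throughout, $\|v_j\|\le1$, so the constant output $0$ has error at most $1$. *Linear attention* with feature maps $\phi,\psi$ into $\mathbb R^m$ outputs

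$$\frac{\sum_j\langle\phi(q),\psi(k_j)\rangle\,v_j}{1+\sum_j\langle\phi(q),\psi(k_j)\rangle}.\tag{2}$$

It stores only $\sum_j\psi(k_j)\otimes(1,v_j)$, so $m$ governs both its memory and its time per token. We begin with what is known about $m$.

**Exact feature maps.** The monomials of degree $p$ compute polynomial attention exactly. Their number is

$$D_{h,p}=\binom{h+p-1}{p}.$$

Gelada et al. (2025) build on this map. It is large: $D_{64,4}=766{,}480$.

**Random and learned sketches.** Polynomial sketches (Pham & Pagh, 2013; Ahle et al., 2020) estimate $\langle q,k\rangle^p$ with additive error proportional to $\|q\|^p\|k\|^p$, in a dimension independent of $h$. PolySketchFormer (Kacham et al., 2024) makes these estimates non-negative and uses $1024$ or $4096$ features. It also learns the sketches, as do Qin et al. (2026). Additive errors accumulate over the context, however, so they give no bound on the error of (2) that is uniform in the context length.

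**Lower bounds for attention.** Opazo (2026) proves exponential feature lower bounds for non-negative kernel attention on a selection task. Chen et al. (2026) give nearly tight memory bounds for streaming softmax attention with bounded norms. For polynomial attention, the denominator can be estimated to constant accuracy from $\widetilde\Theta(h^{p/2})$ bits for a fixed query (Li, Wang & Woodruff, 2021), and from $O(h^{p/2})$ reweighted keys for all queries (Schechtman, 2011). Information content therefore leaves room for substantial compression.

**Rank inequalities.** The classical trace bound (see Alon, 2009) shows that approximating $\langle q,k\rangle^p$ within a factor $C$ takes $\Omega_p(h^p/C^2)$ features. This has the right order for fixed $C$, but it decays as $C$ grows. The closest exact result we know is due to D'Angelo & Lebl (2012): a non-zero Hermitian polynomial multiple of $\|z\|^{2p}$ on $\mathbb C^h$ has rank at least $D_{h,p}$. That result relies on analytic structure, which a learned feature map need not have.

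Kacham et al. asked for a kernel that performs like softmax and is properly approximated by few features. We study the approximation half of their question, with error measured at the output: *which kernels can be approximated by a finite sum of token features, and how many coordinates does approximation save?*

### 1.1 Our Contributions

**The exact state size of polynomial attention.** We use a model that contains (2). An *additive memory of size $m$* consists of an arbitrary encoder $\Psi(k,v)\in\mathbb R^m$ and a decoder that outputs $\mathsf{Dec}(q,\sum_j\Psi(k_j,v_j))$. It has *error $\varepsilon$* if this output is within $\varepsilon$ of (1) for every query and every finite sequence of tokens.

A single real number can encode an entire multiset, so we impose one condition. For each query and each finite set of tokens, the decoder must be uniformly continuous on the states of sequences drawn from that set. This holds for *every* decoder if the features are rational, with no bound on their precision. It also holds for Lipschitz decoders, and for (2) with non-negative weights (Appendix B).

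**Theorem 1.1.** *Let $h\ge3$, $d\ge1$, $p>0$ and $0\le\varepsilon<1$. Consider (1) with $f(t)=|t|^p$ on unit queries and keys.*

1. *If $p$ is an even integer, the least size of an additive memory with error $\varepsilon$ is*
$$(d+1)D_{h,p}\ \text{ for }\varepsilon<\tfrac12,\qquad\qquad d\,D_{h,p}\ \text{ for }\varepsilon\ge\tfrac12.$$
2. *If $p$ is an even integer, linear attention with non-negative weights and error $\varepsilon$ has at least $D_{h,p}$ features. So does any pair of maps with $\langle q,k\rangle^p\le\langle\phi(q),\psi(k)\rangle\le C\langle q,k\rangle^p$ for all $q,k$ and some finite $C$.*
3. *If $p$ is not an even integer, no additive memory of finite size has error $\varepsilon$.*

The first statement says that error $0.49$ costs exactly as much as error $0$. Splitting the state among heads, encoding keys and values jointly, or decoding with a deep network saves nothing. The second statement removes all dependence on the approximation factor from the trace bound. The third shows that the restriction to even degrees is forced. All three survive the addition of exact local attention (Section 2.1).

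**All similarity kernels.** The same argument classifies dot-product kernels.

**Theorem 1.2.** *Let $h\ge3$, let $f:\mathbb R\to[0,\infty)$ be continuous and not identically zero, and let queries and keys range over $\mathbb R^h$. An additive memory of finite size with some error $\varepsilon<1$ exists if and only if $P\le f\le CP$ for a polynomial $P$ and a constant $C\ge1$. In that case, with $p=\deg P$, size $dD_{h,p}$ is necessary, and size $(d+1)\binom{h+p}{p}$ gives error $1-1/C$.*

Besides softmax, this excludes squared ReLU, sigmoid and even $\sqrt{1+t^2}$.

**Finite contexts and random sketches.** The first two theorems allow arbitrarily long contexts and require success on all inputs. For linear attention, nearly the same bound holds without either requirement.

**Theorem 1.3.** *For every even $p\ge2$ there is a constant $c$ with the following property. Let $h\ge2p+4$, $0<\varepsilon<1$, and $n,1/\delta\ge(h/(1-\varepsilon))^c$. Let $\phi,\psi$ be jointly measurable random maps from the unit sphere of $\mathbb R^h$ to $\mathbb R^m$. Suppose that for each fixed input of length $n$, with probability at least $1-\delta$, all causal outputs of (2) are within $\varepsilon$ of degree-$p$ polynomial attention. Then*

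$$m\ \ge\ \binom{h-p-4}{p}\ \ge\ \Big(1-\frac{p(2p+3)}{h}\Big)D_{h,p}.$$

Here negative weights are allowed. These are worst-case results, and they are consistent with both the additive guarantee and the experiments of Kacham et al.

**Techniques.** Linear programming duality turns an accurate decoder into a low-rank matrix that approximates the kernel within a constant factor. A related passage from general to linear decoders appears in deterministic sketching (Nelson, Nguyen & Woodruff, 2014). Our main step, Theorem 2.4, then zooms in on nearly parallel key hyperplanes until each column of the matrix depends on the query only through its inner product with the key. The scale is chosen by pigeonholing, as in coarse differentiation (Eskin, Fisher & Whyte, 2012). For Theorem 1.3 we instead spend $2p+2$ dimensions to make the features differentiable, using the idea of velocity averaging (Golse et al., 1988).

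### 1.2 Other Notation

We write $[n]=\{1,\dots,n\}$. Norms are Euclidean for vectors and Frobenius for matrices. The rank of a block matrix is its rank as an ordinary matrix, and an infinite matrix has rank at most $m$ if all its finite submatrices do. For a set $\mathcal M$ of matrices, $s\mathcal M=\{sA:A\in\mathcal M\}$. The causal output at position $i$ uses the $i$-th query and the first $i$ tokens. A zero denominator in (2) counts as a failure.

## 2 Polynomial Attention and Rigidity

Section 2.1 reduces additive memories to low-rank matrices. Section 2.2 determines the structure of those matrices and proves Theorem 1.1. Section 2.3 treats general kernels.

### 2.1 General Decoders versus Linear Decoders

**Definition 2.1.** Let $f:\mathbb R\to[0,\infty)$ be continuous, and let $\mathcal M$ be a non-empty compact convex set of matrices. The pair $(f,\mathcal M)$ is *$m$-realizable* if for all finite $\mathcal Q,\mathcal K\subset\mathbb R^h$ there is a block matrix $(F(q,k))_{q\in\mathcal Q,k\in\mathcal K}$ of rank at most $m$ with $F(q,k)\in f(\langle q,k\rangle)\mathcal M$.

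When $\mathcal M$ is an interval of positive scalars, this is approximation within a constant factor. Larger matrices will account for the values.

Fix $\varepsilon<1$ and put $\xi=(1-\varepsilon)/2$. Let $\mathcal V=-\mathcal V$ be a finite set of unit vectors in $\mathbb R^d$ such that every unit vector is at distance less than $\xi$ from $\mathcal V$. Consider matrices $A$ with rows $(u,\theta)\in\mathcal V\times\{0,\frac12\}$ and columns $v\in\mathcal V$. Let $\mathcal M_\varepsilon$ consist of those for which every row admits an $\alpha\in[0,1]$ with

$$\alpha\big(\langle u,v\rangle-\theta-\varepsilon\big)\ \le\ A_{(u,\theta),v}\ \le\ (1-\alpha)\big(\langle u,v\rangle-\theta+\varepsilon\big)\quad\text{for all }v\in\mathcal V.\tag{3}$$

This set is a projection of a bounded polytope, so it is compact and convex. It contains the matrix with entries $(\langle u,v\rangle-\theta)/2$.

**Lemma 2.2.** *If an additive memory of size $m$ has error $\varepsilon$ for $\mathsf{Attn}_f$ on $\mathbb R^h$, then $(f,\mathcal M_\varepsilon)$ is $m$-realizable. For $f(t)=|t|^p$, accuracy on unit queries and keys suffices.*

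*Proof.* Fix a finite $\mathcal K$, a query $q$ and a row $(u,\theta)$. For a token $\omega=(k,v)\in\mathcal K\times\mathcal V$, put

$$a^\pm_\omega=f(\langle q,k\rangle)\big(\langle u,v\rangle-\theta\pm\varepsilon\big).$$

We claim that no non-negative real vectors $\mu,\nu$ satisfy

$$\sum_\omega\mu_\omega\Psi(\omega)=\sum_\omega\nu_\omega\Psi(\omega),\qquad\langle\mu,a^-\rangle>0,\qquad\langle\nu,a^+\rangle<0.\tag{4}$$

Suppose they do. By simultaneous Diophantine approximation, there are integers $N\to\infty$ along which $N\mu$ and $N\nu$ are within $o(1)$ of non-negative integer vectors. Use these two vectors as the token counts of two sequences. Their states differ by $o(1)$, and hence so do their decoded outputs. But the true outputs converge, and by (4) the limits have inner product with $u$ above $\theta+\varepsilon$ and below $\theta-\varepsilon$ respectively. This contradicts error $\varepsilon$.

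Since (4) is infeasible, Motzkin's transposition theorem gives $\alpha,\beta\ge0$, not both zero, and $w\in\mathbb R^m$ such that

$$\alpha a^-_\omega\le\langle w,\Psi(\omega)\rangle\le\beta a^+_\omega\quad\text{for all }\omega.$$

Normalize so that $\alpha+\beta=1$, and write $w=w(q,u,\theta)$. Then

$$F(q,k)_{(u,\theta),v}=\langle w(q,u,\theta),\Psi(k,v)\rangle\tag{5}$$

has rank at most $m$, and its blocks lie in $f(\langle q,k\rangle)\mathcal M_\varepsilon$. For $f=|t|^p$, apply this to the normalized vectors and multiply rows by $\|q\|^p$ and columns by $\|k\|^p$. Zero vectors receive zero blocks. ∎

The proof also applies if the decoder sees the last $b$ tokens, or the current block of $b$ tokens, exactly. Multiply all counts by $b$ and append the same fixed suffix to both sequences. The suffix does not change the limits of the true outputs.

**Lemma 2.3.** *Every $A\in\mathcal M_\varepsilon$ has rank at least $d$, and at least $d+1$ if $\varepsilon<1/2$. Moreover, $A_{(u,0),u}>0$ for all $u\in\mathcal V$.*

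*Proof.* Consider a row with $\theta+\varepsilon<1$. In (3), the choice $v=-u$ excludes $\alpha=0$ and the choice $v=u$ excludes $\alpha=1$. So if $\pi$ is a probability vector on $\mathcal V$ with mean $\bar v$, then

$$\begin{aligned}\langle u,\bar v\rangle>\theta+\varepsilon&\ \Longrightarrow\ (A\pi)_{(u,\theta)}>0,\\ \langle u,\bar v\rangle<\theta-\varepsilon&\ \Longrightarrow\ (A\pi)_{(u,\theta)}<0.\end{aligned}\tag{6}$$

This gives the last assertion.

Using a partition of unity, choose probability vectors $\pi(z)$, continuous in $z\in S^{d-1}$, supported at distance less than $\xi$ from $z$. Given $z$, take $u\in\mathcal V$ with $\|u-z\|<\xi$. Then $\langle u,v\rangle>1-2\xi=\varepsilon$ on the support of $\pi(z)$, and $\langle u,v\rangle<-\varepsilon$ on the support of $\pi(-z)$. By (6), $A\pi(z)$ is never a positive multiple of $A\pi(-z)$. The Borsuk–Ulam theorem says that every continuous map $S^{d-1}\to\mathbb R^{d-1}$ identifies two antipodal points. Hence $\operatorname{rank}A\ge d$.

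Now let $\varepsilon<1/2$. For every $\pi$, some $u\in\mathcal V$ has $\langle u,\bar v\rangle\le0<\frac12-\varepsilon$, so $A\pi\ne0$ by (6). Thus some linear functional $\ell$ is positive on the convex hull of the columns of $A$. The map $z\mapsto A\pi(z)/\ell(A\pi(z))$ takes values in an affine space of dimension $\operatorname{rank}A-1$ and identifies no antipodal points. Hence $\operatorname{rank}A\ge d+1$. ∎

### 2.2 Rigidity of Low-Rank Approximations

For $x,y\in\mathbb R^{h-2}$ and $a,b\in\mathbb R$, write

$$q(x,a)=(1,x,a),\qquad k(y,b)=(b,y,1),\qquad\text{so that}\qquad\langle q(x,a),k(y,b)\rangle=a+b+\langle x,y\rangle.$$

Let $\mathcal Q_*$ be the set of queries $q(x,a)$ with rational coordinates. Shrinking $x$ while stretching $y$ preserves the inner product. This freedom, available when $h\ge3$, lets us zoom in on the queries without changing the kernel.

**Theorem 2.4.** *Let $(f,\mathcal M)$ be $m$-realizable, and let $k_j=k(y_j,b_j)$, $j\in[N]$, be rational keys. There are functions $g_j$ on $\mathbb Q$ with $g_j(t)\in f(t)\mathcal M$ such that the block matrix*

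$$\big(g_j(\langle q,k_j\rangle)\big)_{q\in\mathcal Q_*,\ j\in[N]}$$

*has rank at most $m$.*

The proof is in Appendix C. We combine the theorem with a classical fact about ridge functions (see Pinkus, 2015).

**Lemma 2.5.** *Suppose $y_1,\dots,y_N$ are distinct and $\gamma_j:\mathbb Q\to\mathbb R$ satisfy $\sum_j\gamma_j(\langle q,k_j\rangle)=0$ on $\mathcal Q_*$. Then every $\gamma_j$ is a polynomial.*

*Proof.* Fix $j$ and $s\in\mathbb Q$. For $i\ne j$, the vectors $(y_i,1)$ and $(y_j,1)$ are independent. So some rational translation of $(x,a)$ fixes $\langle q,k_i\rangle$ and increases $\langle q,k_j\rangle$ by $s$. Taking differences along these $N-1$ translations gives $\Delta_s^{N-1}\gamma_j=0$, where $\Delta_s\gamma(t)=\gamma(t+s)-\gamma(t)$. Hence $\gamma_j$ is a polynomial on each $\frac1{l!}\mathbb Z$. These sets are infinite, nested and exhaust $\mathbb Q$, so the polynomials agree. ∎

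**Proposition 2.6.** *Let $h\ge3$ and let $(f,\mathcal M)$ be $m$-realizable.*

1. *If $f(t)=t^p$ with $p$ even, and every matrix in $\mathcal M$ has rank at least $\rho$, then $m\ge\rho D_{h,p}$.*
2. *If $\mathcal M=[c_1,c_2]\subset(0,\infty)$, then $c_1f\le P\le c_2f$ for some polynomial $P$.*

*Proof.* (1) Expanding $(a+b+\langle x,y\rangle)^p$ in $y$ and $b$ shows that these functions of $(x,a)$ span all polynomials of degree at most $p$. That space has dimension $N=D_{h,p}$. Generic rational keys $k_1,\dots,k_N$ therefore have distinct $y_j$ and linearly independent functions $\langle q,k_j\rangle^p$ on $\mathcal Q_*$.

Apply Theorem 2.4. In block column $j$, select $\rho$ columns that are independent in $g_j(1)\in\mathcal M$. Suppose

$$\sum_jg_j(\langle q,k_j\rangle)\,w_j=0\quad\text{for all }q\in\mathcal Q_*,$$

where each vector $w_j$ is supported on the selected columns. By Lemma 2.5, every coordinate of $g_j(t)w_j$ is a polynomial in $t$. It is $O(|t|^p)$ both at zero and at infinity, so it is a multiple of $t^p$. Thus $g_j(t)w_j=t^pg_j(1)w_j$. Independence of the powers gives $g_j(1)w_j=0$, and so $w_j=0$. All $\rho N$ selected columns are independent.

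(2) Apply Theorem 2.4 to $m+1$ rational keys with distinct $y_j$. The columns are linearly dependent, so by Lemma 2.5 some $g_j$ is a polynomial. It lies between $c_1f$ and $c_2f$ on $\mathbb Q$, and by continuity on $\mathbb R$. ∎

**Proof of Theorem 1.1.** Lemmas 2.2 and 2.3 and Proposition 2.6(1) give the lower bounds in the first statement.

For the upper bounds, the products of the degree-$p$ monomials in $k$ with the coordinates of $(1,v)$ give an exact memory of size $(d+1)D_{h,p}$. Using $v$ in place of $(1,v)$ gives size $dD_{h,p}$ and still determines the numerator $Y$ of (1). The true output lies on the segment from $0$ to $Y/\max(1,\|Y\|)$. The midpoint of this segment is a Lipschitz function of $Y$ and has error at most $1/2$.

For the other statements, retain only the entry $((u,0),u)$ of each block in (5), for a fixed $u$. By Lemma 2.3 and compactness, this realizes $(f,[c_1,c_2])$ for some $0<c_1\le c_2$.

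For linear attention, $\Psi(k,u)=\psi(k)\otimes(1,u)$, so the resulting matrix has rank at most the number of features. Proposition 2.6(1) with $\rho=1$ proves the second statement. It applies equally to $\mathcal M=[1,C]$.

Finally, for any $p>0$, a finite memory yields a polynomial comparable to $|t|^p$ by Proposition 2.6(2). Its lowest and highest degrees both equal $p$, and it is non-negative. So $p$ is an even integer. ∎

### 2.3 General Similarity Kernels

**Proof of Theorem 1.2.** Given a memory of size $m$ and error $\varepsilon<1$, retain one entry per block as above. Proposition 2.6(2) gives, after rescaling, a polynomial with $P\le f\le CP$. It is non-negative, so its degree $p$ is even.

There are $0<c_1\le c_2$ with $f(t)/t^p\in[c_1,c_2]$ for all large $|t|$, and for all $t$ if $p=0$. The set

$$\mathcal M'=\{sA:s\in[c_1,c_2],\ A\in\mathcal M_\varepsilon\}$$

is compact and convex, and its matrices have rank at least $d$. Given finite $\mathcal Q$ and $\mathcal K$, apply Lemma 2.2 to $\lambda\mathcal Q$ and $\mathcal K$, divide by $\lambda^p$, and take a subsequential limit as $\lambda\to\infty$. This shows that $(t^p,\mathcal M')$ is $m$-realizable. Hence $m\ge dD_{h,p}$.

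Conversely, suppose $P\le f\le CP$. The monomials of degree at most $p$ compute $\mathsf{Attn}_P$ with a memory of size $(d+1)\binom{h+p}{p}$. Regard the $1$ in the denominator as an extra token with value $0$. The normalized weights $a_j$ for $f$ and $\tilde a_j$ for $P$ are then probability vectors with $a_j\ge\tilde a_j/C$. Therefore

$$\|\mathsf{Attn}_f-C^{-1}\mathsf{Attn}_P\|\le\sum_j(a_j-\tilde a_j/C)=1-1/C.\qquad∎$$

## 3 Dealing with Finite Contexts and Random Sketches

We now prove Theorem 1.3. Put $\xi=(1-\varepsilon)/2$ and $C=2/\xi^2$.

### 3.1 From Outputs to Weights

Consider the input that repeats one query $q$, one key $k$ and one unit value $v$. Write $K=\langle q,k\rangle^p$ and $F=\langle\phi(q),\psi(k)\rangle$. At position $j$, the true and approximate outputs are $\frac{jK}{1+jK}v$ and $\frac{jF}{1+jF}v$.

**Lemma 3.1.** *If $K\le\xi$ and these outputs are within $\varepsilon$ for all $j\in[n]$, then*

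$$K/C-1/n\ \le\ F\ \le\ C(K+1/n).$$

*Proof.* Whenever $jK\le\xi$, we have $\frac{jF}{1+jF}\le1-\xi$, that is, $0<1+jF\le1/\xi$. Taking the largest such $j\in[n]$ gives $F\le\xi^{-1}(1/n+2K/\xi)$, which implies the upper bound. Taking $j=1$ gives $F>-1$.

In fact $F>-1/(2n)$. Otherwise the first $j$ with $jF\le-1/2$ has $jF>-1$, so $\frac{jF}{1+jF}\le-1$ and the error is at least $1$. This proves the lower bound when $K<1/(\xi n)$.

If $K\ge1/(\xi n)$, take $j=\lceil1/(\xi K)\rceil\le n$. Then $\frac{jF}{1+jF}\ge1-\xi-\varepsilon=\xi$ and $1+jF>0$. Hence $F\ge\xi/j\ge K/C$. ∎

### 3.2 Smoothing by Averaging

Averaging a function over parallel subspaces in a random direction makes it differentiable, even if the function itself is discontinuous.

**Lemma 3.2.** *Let $\kappa=2p+2$, and let $g$ be a bounded, measurable, compactly supported map from $\mathbb R^r\times\mathbb R^\kappa$ to a Euclidean space. For a standard Gaussian matrix $U\in\mathbb R^{r\times\kappa}$, define*

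$$\Phi(x)=\int g(x+Uz,z)\,dz.$$

*Almost surely, $\Phi$ has weak derivatives in $L^2$ up to order $p+1$. Its Taylor polynomial $J_x(w)=\sum_{|\alpha|\le p}\partial^\alpha\Phi(x)w^\alpha/\alpha!$ satisfies, for every $w$,*

$$\mathbb E_U\int\|\Phi(x+w)-J_x(w)\|^2dx\le(2\pi)^{p+1}\|w\|^{2p+2}\|g\|_{L^2}^2.$$

*Proof.* With unitary Fourier transforms, $\widehat\Phi(\omega)=(2\pi)^{\kappa/2}\,\widehat g(\omega,-U^\top\omega)$. The density of $U^\top\omega$ is at most $(2\pi)^{-\kappa/2}\|\omega\|^{-\kappa}$. Therefore

$$\mathbb E_U\int\|\omega\|^\kappa\|\widehat\Phi(\omega)\|^2d\omega\le(2\pi)^{\kappa/2}\|g\|_{L^2}^2.$$

Since $\Phi\in L^2$, this proves the first claim. The second follows from Plancherel's theorem and $|e^{it}-\sum_{j\le p}(it)^j/j!|\le|t|^{p+1}$. ∎

**Proof of Theorem 1.3.** Let $r=h-\kappa-1\ge1$ and $\Gamma=h/(1-\varepsilon)$. We must show $m\ge D_{r,p}$, so we may assume $m\le h^p$. Let $s\in(0,1/p]$ be a parameter to be fixed at the end, put $\lambda=s^p$, and assume

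$$1/n\le(\lambda s)^p,\qquad\delta\le(\lambda s)^p.\tag{7}$$

We write $\mathrm{poly}$ for bounds of the form $\Gamma^{O_p(1)}$ that do not depend on $s$, $n$ or $\delta$. Extend $\phi$ and $\psi$ to non-unit vectors by positive homogeneity of degree $p$, and put $F(q,k)=\langle\phi(q),\psi(k)\rangle$.

*Queries and keys.* Let $\sigma=h^5/\xi$. Let $\mu$ be the uniform distribution on queries $(x,z,\sigma)$ with $x\in[-h^3-h^2,h^3+h^2]^r$ and $z\in[0,1]^\kappa$.

Independently of each other and of the features, draw $x_0$ uniformly from $[-h^3,h^3]^r$ and draw a Gaussian $U$ conditioned on $\|U\|\le h$. The conditioning event has probability at least $1/2$ by Markov's inequality. Define

$$q_{w,z}=(x_0+\lambda w+Uz,\ z,\ \sigma),\qquad k_y=\big(y,\ -U^\top y,\ -\langle y,x_0\rangle/\sigma\big).$$

Here $\|w\|\le p$, and $y$ ranges over the set $\mathcal Y$ of non-zero integer vectors with $\|y\|_1\le p$. Then

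$$\langle q_{w,z},k_y\rangle=\lambda\langle y,w\rangle,$$

independently of $z$. Since $\|\lambda w+Uz\|\le h^2$, for fixed $w$ and uniform $z$ the law of $q_{w,z}$ has density at most $(1+1/h)^r\le3$ with respect to $\mu$.

Let $q$ be any query in the support of $\mu$, and put $t=\langle q,k_y\rangle$. We have $|t|\le h^5$ and $\sigma\le\|q\|\|k_y\|\le\mathrm{poly}$, so Lemma 3.1 applies to the normalized pair. With probability at least $1-\delta$ over the features,

$$t^p/C-\mathrm{poly}/n\ \le\ F(q,k_y)\ \le\ Ct^p+\mathrm{poly}/n.\tag{8}$$

Call the pair *good* if (8) holds.

*Bounded features.* Draw $N=120h^p|\mathcal Y|$ further independent queries $q_1,\dots,q_N\sim\mu$. Call $q$ *ordinary* if $\phi(q)=\sum_ic_i\phi(q_i)$ for some $c$ with $\|c\|\le1$. Let $g(q)$ be the minimum-norm such $c$, and let $g(q)=0$ if $q$ is not ordinary or lies outside the support of $\mu$. Then $\|g\|\le1$, and $g$ takes values in a subspace $E\subseteq\mathbb R^N$ of dimension at most $m$. With $\psi_y=(F(q_i,k_y))_{i\in[N]}$, we have on the support of $\mu$

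$$\langle g(q),\psi_y\rangle=F(q,k_y)\,\mathbf 1[q\text{ is ordinary}].$$

A fresh $q\sim\mu$ fails to be ordinary with probability at most $2m/N$. This is the leverage-score argument of Cohen et al. (2015). Among $\phi(q),\phi(q_1),\dots,\phi(q_N)$, the score of $\phi(q)$ is $\|c\|^2/(1+\|c\|^2)$ for its minimum-norm representation $c$, and is $1$ if there is no representation. The scores are exchangeable and sum to at most $m$, so Markov's inequality gives the claim.

Regard $g$ as a function of $(x,z)$. It is independent of $U$ and $x_0$. Take $\Phi$ and $J$ from Lemma 3.2, so that $\Phi(x_0+\lambda w)=\int_{[0,1]^\kappa} g(q_{w,z})\,dz$, and define

$$T_y(w)=\lambda^{-p}\langle J_{x_0}(\lambda w),\psi_y\rangle.$$

The coefficients of $J_{x_0}$ lie in $E$. Hence the polynomials $T_y$, each of degree at most $p$, span a space of dimension at most $m$.

*Test points.* For each $y\in\mathcal Y$, fix an orthonormal basis $o_1=y/\|y\|,o_2,\dots,o_r$ and put

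$$\mathcal W_y=\{sj_1o_1+j_2o_2+\dots+j_ro_r:\ j\in\mathbb Z_{\ge0}^r,\ \|j\|_1\le p\}.$$

There are only $\mathrm{poly}$ pairs $(y,w)$ with $w\in\mathcal W_y\cup\{o_1\}$. By Markov's inequality and union bounds, each of the following holds for all of them with probability at least $9/10$:

1. Every pair $(q_i,k_y)$ is good, and so $\|\psi_y\|\le\mathrm{poly}$.
2. The pair $(q_{w,z},k_y)$ is good for all but a $\mathrm{poly}\cdot\delta$ fraction of $z$.
3. The query $q_{o_1,z}$ is ordinary for at least half of all $z$.
4. $\|\Phi(x_0+\lambda w)-J_{x_0}(\lambda w)\|\le\mathrm{poly}\cdot\lambda^{p+1}$.

The first uses $N|\mathcal Y|\delta\le1/10$, which follows from (7) once $s\le1/\mathrm{poly}$. The third fails with probability at most $12m|\mathcal Y|/N$. The fourth is Lemma 3.2, losing a factor $2$ for the conditioning and a factor $3$ for the ratio of the two box volumes.

Fix an outcome satisfying all four. On $\mathcal W_y$ we have $|\langle y,w\rangle|\le p^2s$. Integrate (8) over those $z$ for which the query is ordinary and the pair is good. For bad pairs use $|\langle g(q),\psi_y\rangle|\le\mathrm{poly}$. Together with (7) and $\lambda=s^p$, this gives

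$$|T_y(w)|\le\mathrm{poly}\cdot s^p\quad(w\in\mathcal W_y),\qquad T_y(o_1)\ge\frac1{2C}-\mathrm{poly}\cdot s^p.\tag{9}$$

*Recovering the monomials.* Newton interpolation bounds the coefficients of a polynomial of degree at most $p$ by $\mathrm{poly}$ times its largest absolute value on $\{j\in\mathbb Z^r_{\ge0}:\|j\|_1\le p\}$. Apply this to $j\mapsto T_y(sj_1o_1+j_2o_2+\dots+j_ro_r)$. It follows that, in the basis $o_1,\dots,o_r$, a monomial of $T_y$ with degree $i$ in the first variable has coefficient at most $\mathrm{poly}\cdot s^{p-i}$ in absolute value. Using the second part of (9), for $s\le1/\mathrm{poly}$ we obtain

$$T_y(w)=c_y\langle y,w\rangle^p+R_y(w),\qquad c_y\ge1/\mathrm{poly},$$

where the coefficients of $R_y$ in the standard basis have absolute value at most $\mathrm{poly}\cdot s$.

The polarization identity

$$w_{i_1}\cdots w_{i_p}=\frac1{2^pp!}\sum_{e\in\{\pm1\}^p}e_1\cdots e_p\,(e_1w_{i_1}+\dots+e_pw_{i_p})^p$$

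now shows that every degree-$p$ monomial is within $\mathrm{poly}\cdot s$, coefficient by coefficient, of a polynomial in the span of the $T_y$. Choose $s=\Gamma^{-c'}$ with $c'=c'(p)$ large enough. The degree-$p$ coefficients of these $D_{r,p}$ polynomials then form a strictly diagonally dominant matrix. Hence $m\ge D_{r,p}=\binom{h-p-4}{p}$, and (7) holds with $c=c'p(p+1)$. Finally,

$$\frac{D_{r,p}}{D_{h,p}}=\prod_{i=0}^{p-1}\Big(1-\frac{2p+3}{h+i}\Big)\ge1-\frac{p(2p+3)}h.\qquad∎$$

## A Conclusion and Future Work

We determined the additive state size of polynomial attention at every accuracy. We also showed that, up to constant factors, polynomials are the only continuous dot-product kernels with a finite additive state on unrestricted inputs.

Three questions remain open. (1) The proof of Theorem 1.1 gives no bound on the context length, while Theorem 1.3 loses $2p+3$ dimensions of the head. Is the exact count $D_{h,p}$ already necessary at polynomial length? (2) Does Theorem 1.3 hold for constant failure probability? (3) Gated and delta-rule recurrences are not additive, and our bounds do not cover them.

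## B Discussion of the Assumptions in Theorems 1.1 and 1.3

**The condition on the decoder.** Without it, an encoder that maps tokens to rationally independent real numbers would give an exact memory of size $1$. With rational features, the states generated by a finite set of tokens lie in a lattice, on which every function is uniformly continuous. For (2) with non-negative weights, the numerator $Y$ and denominator $Z$ are affine in the state and satisfy $Z\ge\max(1,\|Y\|)$. Hence

$$\|Y/Z-Y'/Z'\|\le\|Y-Y'\|+|Z-Z'|.$$

**Head size two.** The third statement of Theorem 1.1 fails for $h=2$. There $|\langle q,k\rangle|=\varrho(q^\perp,k)$, where $\varrho$ is the sine metric on lines through the origin. Choose an integer $j>p/2$. Assouad (1983) proved that a doubling metric raised to a power in $(0,1)$ has a bi-Lipschitz embedding in a finite-dimensional Euclidean space. Let $e$ be such an embedding for $\varrho^{p/(2j)}$. Then $\|e(q^\perp)-e(k)\|^{2j}$ has finite rank and is within a constant factor of $|\langle q,k\rangle|^p$. The decoder of Section 2.3 gives error below $1$.

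**Randomness outside linear attention.** Theorem 1.1 allows general decoders but requires success on all inputs. Theorem 1.3 allows failure but requires the form (2). If both requirements are dropped and each token receives fresh randomness, the sketch of Alon, Matias & Szegedy (1999) does compress the state.

Give token $j$ an independent random sign $e_j$, put $\tilde v_j=(1,v_j)$, and store $\sum_je_jk_j^{\otimes p/2}\otimes\tilde v_j$. This takes $(d+1)D_{h,p/2}$ coordinates. With $u_j=\langle q,k_j\rangle^{p/2}$, the decoder can compute

$$X=\Big(\sum_je_ju_j\Big)\Big(\sum_je_ju_j\tilde v_j\Big).$$

Its mean $\sum_ju_j^2\tilde v_j$ consists of the two sums in (1), and

$$\mathbb E\|X-\mathbb EX\|^2=\sum_{i<j}u_i^2u_j^2\|\tilde v_i+\tilde v_j\|^2\le4\Big(\sum_ju_j^2\Big)^2.$$

By Chebyshev's inequality, averaging $O(\varepsilon^{-2})$ copies and normalizing gives output error $\varepsilon/3$ with probability $9/10$. Repeat this $O(\log(n/\delta))$ times, and return an estimate within $2\varepsilon/3$ of a majority of the estimates. All $n$ outputs then have error at most $\varepsilon$ with probability $1-\delta$. For fixed $p$ and $\varepsilon$, this state has size $O(dh^{p/2}\log(n/\delta))$, whereas Theorem 1.3 forces linear attention to use $\Omega(h^p)$ features.

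## C Proof of Theorem 2.4

Fix a finite non-empty set $\mathcal Q\subset\mathcal Q_*$ and $\eta\in(0,1)$. We construct a block matrix $\bar F$ on $\mathcal Q\times[N]$, of rank at most $m$, with two properties:

- **(a)** $\bar F(q,j)\in\bar f\mathcal M$, where $\bar f$ is an average of values of $f$ at points within $\eta$ of $\langle q,k_j\rangle$.
- **(b)** $\|\bar F(q,j)-\bar F(q',j)\|\le4\eta$ whenever $\langle q,k_j\rangle=\langle q',k_j\rangle$.

This suffices. Let $\mathcal Q$ increase to $\mathcal Q_*$ and $\eta$ tend to $0$. By (a), each block stays bounded, so a diagonal subsequence converges. The limit has rank at most $m$, and its blocks lie in $f(\langle q,k_j\rangle)\mathcal M$. By (b), its $j$-th block column depends only on $\langle q,k_j\rangle$, which takes every rational value. This defines $g_j$.

**Parameters.** Let $\mathcal X$ be the set of $x$-parts of the queries in $\mathcal Q$, and let $\mathcal T=\{\langle q,k_j\rangle:q\in\mathcal Q,\ j\in[N]\}$. Let $\Lambda\ge1$ bound $\|f(t)A\|$ for $A\in\mathcal M$ and $t$ within distance $1$ of $\mathcal T$. Choose an integer

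$$L\ge2N|\mathcal X||\mathcal T|\Lambda^2/\eta^2.$$

Choose $B\ge2$ so large that

$$\frac2B\max_{x\in\mathcal X,\,j\in[N]}|\langle x,y_j\rangle|\le\frac{\eta^2}{4\Lambda}.\tag{10}$$

Make the following independent uniform choices: $z_1,\dots,z_L\in\mathcal X$, a scale $i\in[L]$, and $(y_0,b_0)\in[-R,R]^{h-1}$. Put

$$X=\sum_{l=1}^LB^{-l}z_l,\qquad x_0=\sum_{l<i}B^{-l}z_l,\qquad\zeta=\sum_{l>i}B^{i-l}z_l,$$

so that $X=x_0+B^{-i}(z_i+\zeta)$. Define the keys

$$k_j'=k\big(y_0+B^iy_j,\ \ b_0+b_j-B^i\langle x_0,y_j\rangle\big).$$

Given $i$ and $z_1,\dots,z_{i-1}$, the parameters of $k_j'$ are a translate of $(y_0,b_0)$ by a vector bounded independently of $R$. Choose $R$ so large that their conditional law is always within total variation distance $1/L$ of the law of $(y_0,b_0)$.

All queries and keys used below lie in a bounded set determined by these parameters. Round them measurably to a finite net so fine that inner products change by at most $\eta/4$, and apply Definition 2.1 to the net. This gives a measurable kernel $F$ of rank at most $m$ on the bounded set, with

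$$F(q,k)\in f(t')\mathcal M\quad\text{for some }t'\text{ with }|t'-\langle q,k\rangle|\le\eta/4.$$

**Choosing a scale.** Let $e$ be uniform on $[0,\eta/2]$. For a key $k'=k(y',b')$ and $\tau$ within $\eta/4$ of $\mathcal T$, define

$$G(k',x,\tau)=\mathbb E_e\,F\big(q(x,\ \tau+e-b'-\langle x,y'\rangle),\ k'\big).$$

The query in this expression has inner product $\tau+e$ with $k'$, so $\|G\|\le\Lambda$. Shifting the density of $e$ by $s$ changes it by at most $4|s|/\eta$ in $L^1$. Hence $G$ is $(4\Lambda/\eta)$-Lipschitz in $\tau$.

For fixed $k'$ and $\tau$, consider the martingale $G_l(k',\tau)=\mathbb E[G(k',X,\tau)\mid z_1,\dots,z_l]$, and put

$$V_l(k')=\sum_{\tau\in\mathcal T}\mathbb E\big[\|G_l(k',\tau)-G_{l-1}(k',\tau)\|^2\ \big|\ z_1,\dots,z_{l-1}\big].$$

Each summand is a conditional variance, so $0\le V_l\le|\mathcal T|\Lambda^2$. Orthogonality of martingale differences gives $\sum_l\mathbb EV_l(k')\le|\mathcal T|\Lambda^2$ for every fixed $k'$. Since $i$ and $(y_0,b_0)$ are independent of each other and of the $z_l$,

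$$\mathbb E\,V_i\big(k(y_0,b_0)\big)\le|\mathcal T|\Lambda^2/L.$$

Replacing $k(y_0,b_0)$ by $k_j'$ adds at most $|\mathcal T|\Lambda^2/L$, by the choice of $R$. Therefore

$$\mathbb E\sum_{j=1}^NV_i(k_j')\le\frac{2N|\mathcal T|\Lambda^2}L\le\frac{\eta^2}{|\mathcal X|}.$$

Fix $i$, $z_1,\dots,z_{i-1}$, $y_0$ and $b_0$ for which the sum is at most $\eta^2/|\mathcal X|$. Each value of $z_i$ has probability $1/|\mathcal X|$. So for all $j\in[N]$, $x\in\mathcal X$ and $\tau\in\mathcal T$,

$$\big\|\mathbb E_\zeta\,G\big(k_j',\ x_0+B^{-i}(x+\zeta),\ \tau\big)-G_{i-1}(k_j',\tau)\big\|\le\eta.\tag{11}$$

**The matrix.** For $q=q(x,a)\in\mathcal Q$, let

$$x'=x_0+B^{-i}(x+\zeta),\qquad\tilde q=q\big(x',\ a+e-b_0-\langle x',y_0\rangle\big),$$

and define $\bar F(q,j)=\mathbb E_{\zeta,e}\,F(\tilde q,k_j')$. The random query $\tilde q$ does not depend on $j$. Thus the rows of $\bar F$ are averages of rows of $F$ restricted to the keys $k_j'$, and $\bar F$ has rank at most $m$.

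Write $\tau=\langle q,k_j\rangle=a+b_j+\langle x,y_j\rangle$. Expanding the inner product gives

$$\langle\tilde q,k_j'\rangle=a+e+b_j+B^i\langle x'-x_0,y_j\rangle=\tau+e+\langle\zeta,y_j\rangle.$$

By (10), $|\langle\zeta,y_j\rangle|\le\eta^2/(4\Lambda)\le\eta/4$. Including the rounding, the argument of $f$ moves by at most $\eta$. Property (a) follows from the convexity of $\mathcal M$.

The same identity shows that

$$\bar F(q,j)=\mathbb E_\zeta\,G\big(k_j',\ x',\ \tau+\langle\zeta,y_j\rangle\big).$$

By the Lipschitz bound, deleting $\langle\zeta,y_j\rangle$ changes this by at most $\eta$. By (11), $\bar F(q,j)$ is therefore within $2\eta$ of $G_{i-1}(k_j',\tau)$, which depends on $q$ only through $\tau$. This proves (b). ∎
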